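\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Near-Optimal Time--Frequency Power Mapping of Overlapping Signals under the Near--Far Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wideband receiver usually observes many signals at once. They overlap in time and frequency, and their powers differ by orders of magnitude. This paper studies the recovery of the mean power in each of $N$ time--frequency bins from independent exponential power measurements, when that mean is a noise floor plus $K\ge1$ signals, each constant on an unknown box. The loss is the squared relative error, truncated at one and summed over the bins. Up to logarithmic factors, existing efficient methods guarantee a loss of $K^2$ or $R^2K$, where $R$ is the ratio of the largest to the smallest mean power. We give an algorithm with expected loss $O(K\log(RN)\log^{20}N)$ that uses $O(N\log(RN))$ arithmetic operations on average. It is not told $K$, $R$ or the noise level, and it needs no separation between the signals. For $K\le N$, every estimator has worst-case expected loss $\Omega(K)$. Thus, for polynomially bounded $R$, the algorithm is optimal up to logarithmic factors in both accuracy and cost. The bound follows from an oracle inequality for arbitrary power maps, which also gives guarantees for occupancy estimation and frequency-selective fading. In each fixed dimension $d\ge3$, the method runs in time polynomial in $N$ and $\log R$ and lowers the dependence on $K$ from $K^d$ to $K^{d/2}$. The logarithmic factors are not optimized.
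\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} in a shared band must find out which parts of the time--frequency plane are in use, and how strongly, without knowing the bandwidths or durations of the transmissions. Rasteh and Rangan~\cite{RR} formulated this task for non-coherent power measurements, modeled as independent exponential variables whose mean is raised on one unknown box. They derived a generalized likelihood ratio test and a linear-time search. For one interval of fixed relative length and fixed signal-to-noise ratio (SNR), they showed that the intersection over union (IoU) of the estimate tends to one. They named simultaneous signals and frequency-selective fading as problems for future work. The sequel~\cite{KRRC} treats several disjoint intervals in one dimension and leaves multiple dimensions and fading open.

Here we allow $K$ signals on arbitrary boxes, with arbitrary overlaps and unequal powers. An exhaustive likelihood search would examine up to $N^{2K}$ configurations. The question is whether a receiver can work at roughly the cost of the single-signal search and still make a total error of roughly $K$ single-signal errors.

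Two effects make this difficult, although either one alone can be handled by standard methods. The first is \emph{overlap}. A few narrowband carriers crossing a few wideband bursts cut the plane into many cells: $K$ signals can produce order $K^2$ cells of constant power, and order $K^d$ in $d$ dimensions. An estimator avoids paying for each cell by using the fact that powers add. The second is the \emph{near--far effect}~\cite{Verdu}. The standard deviation of a power measurement equals its mean. A linear combination that mixes loud and quiet bins therefore buries the quiet ones, and subtracting the mean of the strong signal does not help. Taking logarithms equalizes the noise, but then powers no longer add.

Our estimator handles both effects. It passes through the power levels in steps of 3~dB, from loud to quiet. At each step it hides the louder signals behind a mask made of few boxes, and denoises the visible bins in a basis adapted to the mask. Each mask has to be learned from the previous estimate, so the main task in the proof is to keep errors from compounding across steps.

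The paper makes the following contributions. Below, $R$ is the dynamic range of the mean powers, and the loss is the total truncated squared relative error.
\begin{itemize}
\item \emph{Near-optimal recovery in time and frequency}: For $d=2$, the expected loss is $O(K\log(RN)\log^{20}N)$ and the expected number of operations is $O(N\log(RN))$ (Theorem~\ref{thm:main}). The algorithm needs no noise calibration and no knowledge of $K$ or $R$. A loss of order $K$ is unavoidable (Proposition~\ref{prop:lower}).

\item \emph{Almost linearly many signals}: If $d=2$ and $R\le N^{O(1)}$, the loss per bin vanishes for all $K\le N/\log^{22}N$. Estimators that average over the boxes of a partition already fail at $K=\sqrt N$ (Proposition~\ref{prop:partition}).

\item \emph{Occupancy and fading}: For $d=2$, given the noise floor and a lower bound $\gamma\le1$ on the SNRs, about $K/\gamma^2$ bins are misclassified, up to the same logarithmic factors (Corollary~\ref{cor:iou}). This order is optimal when $K\le\gamma^2N$. The same estimator adapts to frequency-selective fading of bounded log-variation (Corollary~\ref{cor:fading}).

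\item \emph{Higher dimensions}: For fixed $d\ge3$, the loss is $K^{d/2}$ up to logarithmic factors in $N$ and $R$, in time polynomial in $N$ and $\log R$. We do not claim that this exponent is optimal.
\end{itemize}
The results determine polynomial orders. The powers of $\log N$ are too large for the bounds to be informative at the array sizes simulated in~\cite{RR}, and we report no experiments.

\subsection*{Related Works}

Fast multiscale searches for a single box go back to Arias-Castro, Donoho and Huo~\cite{ADH}; see also Walther~\cite{Walther}. Bonnerjee, Karmakar and Michailidis~\cite{BKM} localize several boxes in additive, possibly dependent noise, provided that the boxes are disjoint and well separated. Image-processing and segmentation methods have been developed for spectrograms with several signals~\cite{RISE,Heublein}. We know of no risk bounds for them in the present model.

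Two families of efficient estimators have guarantees that bear on overlapping boxes. The first fits a constant on each box of a partition. It includes Dyadic CART~\cite{Donoho}, the optimal regression trees of Chatterjee and Goswami~\cite{CG}, and the histogram learner of~\cite{DLS}. Applied to logarithms of the measurements, such regression methods are insensitive to $R$. Their bounds, however, grow with the number of cells, which can be of order $K^d$.

The second family thresholds wavelet coefficients~\cite{DJ}. Neumann and von Sachs~\cite{NvS} used tensor-product wavelets for time-varying spectra. A sum of $K$ boxes has $O(K\log^dN)$ nonzero tensor Haar coefficients, so overlap is harmless when the noise has constant variance. In our model, the resulting squared error bound scales with the largest variance, which gives a relative loss bound of order $R^2K$, up to logarithms. Variance-stabilizing transforms such as Haar--Fisz~\cite{FN} address unequal variances, but they are nonlinear, so the sparsity count for sums no longer applies.

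Estimators that search a whole model have Hellinger risk bounds governed by its dimension~\cite{BC}, but no efficient implementation is known here. To our knowledge, $\min\{K^d,R^2K\}$ is the best bound, up to logarithms, that follows from earlier polynomial-time methods.

We use several existing ideas. The one-dimensional basis is the unbalanced Haar basis of Girardi and Sweldens~\cite{GS}. Applying a transform to the rows and then the columns of an irregular region is familiar from shape-adaptive coding~\cite{LiLi}. For $d\ge3$ we use the partitions developed for Klee's measure problem by Overmars and Yap~\cite{OY}, in the weighted-median form of Chan~\cite{Chan}. The mask is chosen by the classical rule for set cover with bounded frequency~\cite{BYE}. The probabilistic steps are an Occam-type union bound~\cite{BEHW} and the basic inequality of penalized least squares~\cite{BM}. The new ingredients are the sparsity bounds for masked sums of boxes and the stable recursion over power levels.

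\section{Problem Formulation}

\subsection{Overlapping Signals}

Fix $d\ge2$. The bins form a grid $\G=\prod_{i=1}^d[0,N_i)$ of integers, where each $N_i$ is a power of two and $N=N_1\cdots N_d\ge2$. A \emph{box} is a product of integer intervals. The receiver observes
\begin{equation}\label{eq:obs}
X_n=\mu_nZ_n,\qquad n\in\G,
\end{equation}
where the $Z_n$ are independent exponential variables of mean one. We call $\mu$ the \emph{power map}. With $K$ signals on boxes $S_1,\dots,S_K$,
\begin{equation}\label{eq:model}
\mu=\sigma^2\Big(1+\sum_{j=1}^K\gamma_j\one_{S_j}\Big),\qquad\gamma_j>0.
\end{equation}
The number $K$, the boxes, the SNRs $\gamma_j$ and the noise floor $\sigma^2$ are all unknown. The model of~\cite{RR} is the case $K\le1$ with $\sigma^2$ known. The \emph{dynamic range} is $R=\max_n\mu_n/\min_n\mu_n$.

\subsection{Loss Function}

Once signals overlap, the data need not determine the individual boxes. For example, $\one_{[0,2)}+\one_{[1,3)}=\one_{[0,3)}+\one_{[1,2)}$. The identifiable object is the power map, which gives both the occupied set and the interference level in each bin. We measure the error of an estimate by
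\begin{equation}\label{eq:loss}
L(\wh\mu,\mu)=\sum_{n\in\G}\min\Big\{1,\Big(\frac{\wh\mu_n}{\mu_n}-1\Big)^2\Big\}.
\end{equation}
Quiet bins count as much as loud ones. Two exponential laws whose means have ratio $r$ are at squared Hellinger distance $(1-\sqrt r)^2/(1+r)$. Hence $L$ equals, within constant factors, the sum of the squared Hellinger distances over the bins.

\subsection{General Power Maps and Noise}

The main theorem applies to every positive map $\mu$, through the following measure of its distance from model~\eqref{eq:model}.

\begin{definition}\label{def:complexity}
A map $\mu$ has \emph{complexity at most $\kappa$} if there is a nonnegative linear combination $\nu$ of $k\ge1$ box indicators such that $k+L(\nu,\mu)\le\kappa$.
\end{definition}

Since $\G$ is itself a box, the map~\eqref{eq:model} has complexity at most $K+1$.

Our upper bounds only require the $Z_n$ to be independent and nonnegative, with
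\begin{equation}\label{eq:noise}
\Exp Z_n=1,\quad \Exp e^{Z_n/2}\le2,\quad \Prob(Z_n\le x)\le3x
\end{equation}
for all $x>0$. These conditions hold for any convex combination of independent unit exponentials, and so cover the total power of a circular Gaussian vector received on several antennas. Indeed, the second condition follows from Jensen's inequality. If the weights are $w_i$, the third follows from $\Prob(Z\le x)\le e\,\Exp e^{-Z/x}=e/\prod_i(1+w_i/x)\le ex$.

Throughout, $\ell=1+\log_2N$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $d$. A \emph{dyadic interval} has the form $[i2^m,(i+1)2^m)$, and a \emph{dyadic box} is a product of dyadic intervals. There are fewer than $2^dN$ dyadic boxes in $\G$. Each bin lies in at most $\ell^d$ of them, and each box is a disjoint union of at most $(2\ell)^d$ of them.

\section{Masked Haar Transform}

A \emph{mask} is a set $\U$ of dyadic boxes, and $|\U|$ is the number of its boxes. Its \emph{visible set} $\Omega(\U)$ consists of the bins that lie in none of them. We construct an orthonormal basis $\Psi_\U$ of $\R^{\Omega(\U)}$, depending only on $\U$, in which sums of boxes are sparse. Basis vectors are extended by zero to $\G$. Because they vanish on the mask, the fluctuations of a hidden signal do not enter any coefficient.

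\subsection{Time--Frequency Case}

Let $Y$ be a nonempty subset of an axis $[0,N_i)$. Its \emph{Haar basis}~\cite{GS} contains the constant unit vector on $Y$, and one further vector for each dyadic interval $I$ whose two halves both meet $Y$. That vector has unit norm and zero sum, is supported on $Y\cap I$, is constant on each half, and is positive on the left half. These vectors form an orthonormal basis of $\R^Y$. The transform and its inverse take $O(N_i)$ operations, using sums and counts over dyadic intervals.

The coefficient of $I$ vanishes for a function that is constant on $Y\cap I$. Therefore a function with at most $r$ jumps on the axis, restricted to $Y$, has at most
\begin{equation}\label{eq:jumps}
1+r\log_2N_i
\end{equation}
nonzero coefficients.

For $d=2$, write $n=(x,y)$ and $\Omega_y=\{x:(x,y)\in\Omega(\U)\}$. The transform has two passes.
\begin{itemize}
\item \emph{Frequency pass}: Expand each nonempty row in the Haar basis of $\Omega_y$. Let $c_I(y)$ be the coefficient of the interval $I$. It is defined on the set $Y_I$ of rows in which both halves of $I$ meet $\Omega_y$. Let $c_0(y)$ be the coefficient of the constant vector, defined on the set $Y_0$ of nonempty rows.
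\item \emph{Time pass}: Expand each sequence $c_I$ in the Haar basis of $Y_I$, and $c_0$ in that of $Y_0$.
\end{itemize}
Both passes are orthogonal maps, so their composition defines an orthonormal basis $\Psi_\U$.

\begin{lemma}\label{lem:basis2}
Let $d=2$. A real linear combination of $k$ box indicators, restricted to $\Omega(\U)$, has at most $4\ell^2(|\U|+k)$ nonzero coefficients in $\Psi_\U$. Given $\Omega(\U)$, the transform and its inverse take $O(N)$ operations.
\end{lemma}
\begin{proof}
Appendix~\ref{app:basis2}.
\end{proof}

The bound is linear in $|\U|+k$, even though the visible set can have order $|\U|^2$ connected components.

\subsection{Higher Dimensions}

\begin{lemma}\label{lem:basisd}
Let $d\ge3$. From $\U$ one can compute, deterministically and in time polynomial in $N$, an orthonormal basis $\Psi_\U$ of $\R^{\Omega(\U)}$ with the following property. A real linear combination of $k\ge1$ box indicators, restricted to $\Omega(\U)$, has at most $C\ell^d(|\U|+k)^{d/2}$ nonzero coefficients.
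\end{lemma}
\begin{proof}
Appendix~\ref{app:basisd}.
\end{proof}

\section{Computationally Efficient Power Descent}

\subsection{Mask Construction}

A mask should hide the loud bins, leave the quiet bins visible, and consist of few boxes. It is not enough to hide the bins with large measurements. A loud bin gives a small measurement with non-negligible probability, and such bins can outnumber the quiet ones. Nor can we simply hide a level set of the current estimate. The bound on the number of badly estimated bins exceeds $|\U|$, and each such bin may add a box to the next mask. The bound on the mask size would then grow geometrically.

We therefore use the measurements and the estimate for different purposes. The measurements supply a set $P$ of bins that \emph{must} be hidden. The estimate supplies a set $Q$ of bins that \emph{should} stay visible, and each box of the mask may contain up to $q$ of these. Call a dyadic box $D$ \emph{light} if $|D\cap Q|\le q$. We take $q\ge1$, so single bins are light.

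\begin{algorithm}
\caption{$\textsc{Cover}(P,Q,q)$}\label{alg:cover}
\begin{algorithmic}[1]
\State $\U\gets\emptyset$
\For{$n\in P$, in a fixed order}
  \If{no box of $\U$ contains $n$}
    \State add to $\U$ all light dyadic boxes containing $n$
  \EndIf
\EndFor
\State \Return $\U$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
Algorithm~\ref{alg:cover} covers $P$ by light dyadic boxes. If $P$ can be covered by $w$ such boxes, then $|\U|\le\ell^dw$. Both $\U$ and $\Omega(\U)$ can be computed in $O(N)$ operations.
\end{lemma}
\begin{proof}
Appendix~\ref{app:cover}.
\end{proof}

The tolerance divides the effect of estimation errors on the next mask by $q$. For large enough $q$, the mask size stays bounded. The price is that up to $q|\U|$ bins of $Q$ are hidden too early. These losses add over the power levels, but they do not multiply.

\subsection{Power Map Estimation}

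The estimator is Algorithm~\ref{alg:main}. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
h=48\ell^{d+1},\qquad \lambda=4\sqrt{C_0}\,h\ell,\\
q(m)=10C_1\,\ell^{11d/2+5}\,m^{d/2-1},
\end{gathered}
\end{equation}
where $C_0,C_1\ge1$ depend only on $d$ and are fixed in Appendix~\ref{app:main}.

The set $Q$ holds the bins that have no estimate yet, and $\tau$ is the current power level. Each round thresholds the visible data and accepts the estimates that reach $\tau$. It then builds the mask for level $\tau/2$. Bins of $Q$ hidden by this mask are abandoned and keep their raw measurement as the estimate.

\begin{algorithm}
\caption{Power Descent}\label{alg:main}
\begin{algorithmic}[1]
\Require Power measurements $X_n>0$, $n\in\G$
\State $\tau\gets\max_nX_n$, \ $\U\gets\emptyset$, \ $Q\gets\G$
\While{$Q\ne\emptyset$}
  \State $g\gets\sum_{\psi\in\Psi_\U}\langle X,\psi\rangle\,\one\{|\langle X,\psi\rangle|>\lambda\tau\}\,\psi$
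  \For{$n\in Q$ with $g_n\ge\tau$} \Comment{accept}
     \State $\wh\mu_n\gets g_n$, and remove $n$ from $Q$
  \EndFor
  \State $P\gets\{n\in\G:X_n>h\tau/2\}$
  \State $\U\gets\textsc{Cover}(P,Q,q(m))$, for the first $m$ in $1,2,4,\dots$ that gives at most $m$ boxes \label{line:cover}
  \For{$n\in Q\setminus\Omega(\U)$} \Comment{abandon}
     \State $\wh\mu_n\gets X_n$, and remove $n$ from $Q$
  \EndFor
  \State $\tau\gets\tau/2$
\EndWhile
\State \Return $\wh\mu$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}\label{sec:complexity}

Once $h\tau/2<\min_nX_n$, the mask covers the grid and $Q$ becomes empty. The number of rounds is therefore at most
\begin{equation}\label{eq:rounds}
1+\log_2\frac{h\max_nX_n}{\min_nX_n}\le1+\log_2\frac{hR\max_nZ_n}{\min_nZ_n}.
\end{equation}
By~\eqref{eq:noise}, $\Exp\max_nZ_n\le N$ and $\Prob(\min_nZ_n\le x)\le3Nx$. So the expected number of rounds is $O(\log(RN))$.

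For $d=2$, the tolerance $q(m)$ does not depend on $m$, and line~\ref{line:cover} needs only one call. By Lemmas~\ref{lem:basis2} and~\ref{lem:cover}, a round then takes $O(N)$ operations, the same order as the single-signal search of~\cite{RR}. For $d\ge3$, line~\ref{line:cover} makes $O(\ell)$ calls, since a mask has fewer than $2^dN$ boxes, and a round takes polynomial time. We count real arithmetic, comparisons and square roots at unit cost.

\section{Near-Optimality of Power Descent}

\subsection{Risk Bound}

\begin{theorem}\label{thm:main}
Fix $d\ge2$. Let $X$ follow~\eqref{eq:obs} with independent $Z_n$ satisfying~\eqref{eq:noise}. Let $\mu$ be any positive map with complexity at most $\kappa$ and dynamic range $R$. The output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
L(\wh\mu,\mu)\le C\,\kappa^{d/2}\,\ell^{\,d^2+11d/2+5}\log(RN)
\end{equation}
with probability at least $1-C/N$, and also in expectation. In particular, for $d=2$ and the model~\eqref{eq:model},
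\begin{equation}\label{eq:main2}
\Exp L(\wh\mu,\mu)\le C\,(K+1)\,\ell^{20}\log(RN).
\end{equation}
The expected number of operations is $O(N\log(RN))$ for $d=2$, and $N^{O(1)}\log(RN)$ for $d\ge3$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

Thus the dynamic range enters both the error and the cost only through its value in decibels. The theorem places no condition on the sizes, shapes or positions of the boxes, or on how many of them cover one bin.

\subsection{Occupancy and Fading}

The first consequence is an IoU guarantee for any number of signals.

\begin{corollary}\label{cor:iou}
Let $d=2$ and let~\eqref{eq:model} hold with $K\ge1$. Suppose that $\sigma^2$ is known and that all $\gamma_j\ge\gamma$ for a known $\gamma\in(0,1]$. Put $S=\bigcup_jS_j$ and $\wh S=\{n:\wh\mu_n>\sigma^2(1+\gamma/2)\}$. Then
\begin{align}
\Exp|\wh S\triangle S|&\le\frac{CK\ell^{20}\log(RN)}{\gamma^2},\\
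\Exp\Big[1-\frac{|\wh S\cap S|}{|\wh S\cup S|}\Big]&\le\frac{CK\ell^{20}\log(RN)}{\gamma^2|S|}.
\end{align}
\end{corollary}
\begin{proof}
A misclassified free bin has relative error above $\gamma/2$. A misclassified occupied bin has relative error at least $1-(1+\gamma/2)/(1+\gamma)\ge\gamma/4$. Hence $|\wh S\triangle S|\le16L(\wh\mu,\mu)/\gamma^2$, and we apply~\eqref{eq:main2}. The second bound follows from $|\wh S\cup S|\ge|S|$.
\end{proof}

The second consequence allows each signal its own unknown fading profile.

\begin{corollary}\label{cor:fading}
Let $d=2$, $K\ge1$, $V>0$, and
\[
\mu_{x,y}=\sigma^2\Big(1+\sum_{j=1}^K\gamma_j(x)\one_{S_j}(x,y)\Big).
\]
Suppose that, on the frequency interval of $S_j$, the profile $\gamma_j$ is positive and $\ln\gamma_j$ has total variation at most $V$. Then
\[
\Exp L(\wh\mu,\mu)\le C\big(K+N^{1/3}(KV)^{2/3}\big)\ell^{20}\log(RN).
\]
\end{corollary}
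\begin{proof}
If $KV>N$, use $L\le N$. Otherwise let $\epsilon=(KV/N)^{1/3}\le1$. Scan each frequency interval from the left, and start a new piece whenever $\ln\gamma_j$ differs by more than $\epsilon$ from its value at the start of the current piece. This gives at most $1+V/\epsilon$ pieces. Replacing $\gamma_j$ by its first value on each piece yields a map $\nu$ with $|\nu_n/\mu_n-1|\le e^\epsilon-1\le2\epsilon$. So $\mu$ has complexity at most $1+K+KV/\epsilon+4N\epsilon^2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Lower Bounds}

For polynomially bounded $R$, the next statement shows that~\eqref{eq:main2} and the first bound of Corollary~\ref{cor:iou} are optimal up to powers of $\log N$. It holds for all estimators, including exhaustive ones.

\begin{proposition}\label{prop:lower}
Let the $Z_n$ be exponential and $\sigma^2=1$.
\begin{enumerate}
\item[(a)] Let $\gamma\in(0,1]$ and $1\le K\le\gamma^2N$. Every estimator $\wh S$ has $\Exp|\wh S\triangle S|\ge K/(8\gamma^2)$ for some map~\eqref{eq:model} with at most $K$ disjoint signals of SNR $\gamma$.
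\item[(b)] Let $1\le K\le N$. Every estimator $\wh\mu$ has $\Exp L(\wh\mu,\mu)\ge K/64$ for some map~\eqref{eq:model} with at most $K$ signals and $R\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

The quadratic cost of partition methods is also a real limitation of those methods. Define a \emph{partition estimator} as one that chooses a partition of $\G$ into boxes, in any data-dependent way, and outputs a constant on each box. On a single-bin box $\{n\}$ it must output $aX_n$, for a fixed $a>0$. This includes arithmetic means and rescaled geometric means over the boxes.

\begin{proposition}\label{prop:partition}
Let $d=2$ and $N_1=N_2=\sqrt N$, and let the $Z_n$ be exponential. Place a signal of SNR $\gamma\ge1$ on every second row and on every second column, so that $K=\sqrt N$. Every partition estimator has $\Exp L(\wh\mu,\mu)\ge N/150$.
\end{proposition}
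\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

With $\gamma=\sqrt N$ in this example, the bound $R^2K$ for unmasked thresholding also exceeds $N$. Power descent has expected loss $O(\sqrt N\,\ell^{21})$.

\section{Conclusion}

For independent time--frequency power measurements with polynomially bounded dynamic range, overlap and the near--far effect together cost only logarithmic factors. The power map of $K$ box-shaped signals can be estimated with loss nearly linear in $K$, in time nearly linear in $N$, and without calibration. The proof combines a masked transform, whose sparsity is linear in the number of boxes, with a covering rule that keeps the masks small.

Several questions remain. A practical receiver would need far smaller logarithmic factors than those in~\eqref{eq:params}. We have not shown that the factor $\log R$ in the risk is necessary. The exponent $d/2$ enters only through Lemma~\ref{lem:basisd}, so a sparser basis would improve it directly. Finally, the analysis does not cover the correlation between bins that spectral leakage produces.

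\appendices

\section{Proof of Lemma~\ref{lem:basis2}}\label{app:basis2}

The first pass consists of at most $N_2$ transforms of cost $O(N_1)$. The second consists of at most $N_1$ transforms of cost $O(N_2)$. This gives the operation count.

Consider the $|\U|+k$ boxes of the mask and of the linear combination together. Say that a box \emph{cuts} a dyadic frequency interval $I$ if its frequency side meets $I$ without containing it. Let $m_I$ be the number of boxes that cut $I$. A box cuts at most two dyadic intervals of each length, and none of length one. Hence
\begin{equation}\label{eq:cuts}
\sum_Im_I\le2(|\U|+k)\log_2N_1.
\end{equation}

Fix $I$ and $y\in Y_I$. No mask box contains $I\times\{y\}$, because $\Omega_y$ meets $I$. Therefore $\Omega_y\cap I$ is determined by the mask boxes that cut $I$ and meet row $y$. The same then holds for the Haar vector of $I$ in that row. A box of the linear combination that does not cut $I$ has a constant indicator on $I\times\{y\}$, and contributes nothing to $c_I(y)$.

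It follows that, on $Y_I$, the value $c_I(y)$ depends only on which of the $m_I$ cutting boxes meet row $y$. This set changes at most $2m_I$ times along the time axis. If $m_I=0$, then $c_I=0$. Otherwise, by~\eqref{eq:jumps}, the time pass gives at most $1+2m_I\log_2N_2\le2\ell m_I$ nonzero coefficients.

Similarly, $c_0(y)$ depends only on which of all the boxes meet row $y$, and it gives at most $2\ell(|\U|+k)$ nonzero coefficients. By~\eqref{eq:cuts}, the total is at most $2\ell(|\U|+k)(1+2\log_2N_1)\le4\ell^2(|\U|+k)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:basisd}}\label{app:basisd}

Write $\Omega=\Omega(\U)$ and $M=|\U|+1$.

\subsection{Partition Tree}

A \emph{ridge} of a box $\prod_i[s_i,t_i)$ is a choice of two axes $i<j$ and of endpoints $p_i\in\{s_i,t_i\}$ and $p_j\in\{s_j,t_j\}$. Each box has fewer than $2d^2$ ridges. The ridge \emph{crosses} a cell $H=\prod_i[a_i,b_i)$ if $a_i<p_i<b_i$ and $a_j<p_j<b_j$. A box is \emph{active} in $H$ if one of its ridges crosses $H$. On $H$, the indicator of an inactive box depends on at most one coordinate.

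Following~\cite{Chan}, we build a tree of cells with root $\G$, cutting the axes in cyclic order. At a given depth, let $\rho(i)\in\{0,\dots,d-1\}$ be the number of levels until axis $i$ is cut. Give a ridge on axes $i,j$ the weight $2^{(\rho(i)+\rho(j))/d}\in[1,4)$. To split a cell, consider the mask ridges that cross it and involve the current axis. Cut at a weighted median of their positions on that axis. If there are none, the cell has itself as its only child.

On passing to a child, the weight of a ridge that does not involve the current axis is multiplied by $2^{-2/d}$. The weight of a ridge that involves it is multiplied by $2\cdot2^{-2/d}$, but at most half of the weight of these ridges crosses either child. So the total crossing weight is multiplied by at most $2^{-2/d}$ at each level. The number $m_H$ of mask boxes active in a cell $H$ of depth $t$ therefore satisfies
\[
m_H\le8d^2M2^{-2t/d}.
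\]
Stop at the first depth $T$ at which the right side is below one. Then $2^T=O(M^{d/2})$, and no mask box is active in a leaf. Since $d\ge3$, summing geometric series gives
\begin{equation}\label{eq:tree}
\sum_H(m_H+1)=O(M^{d/2}).
\end{equation}

A ridge of any box crosses at most one child when one of its two axes is cut. It thus crosses at most $4\cdot2^{t(1-2/d)}$ cells of depth $t$. Consequently, every box is active in $O(M^{d/2-1})$ nodes of the tree.

\subsection{Orthogonal Decomposition}

Let $\mathcal V_H$ be the space of functions that vanish outside $\Omega\cap H$ and have the form $\sum_ig_i(n_i)$ on $\Omega\cap H$. For an internal node, let $\mathcal V_H^+$ be the direct sum of the spaces of its children. For a leaf, let $\mathcal V_H^+=\R^{\Omega\cap H}$. In both cases $\mathcal V_H\subseteq\mathcal V_H^+$. Let $\mathcal W_H$ be the orthogonal complement of $\mathcal V_H$ in $\mathcal V_H^+$. Telescoping gives the orthogonal decomposition
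\[
\R^\Omega=\mathcal V_\G\oplus\bigoplus_H\mathcal W_H.
\]
If a box is inactive in $H$, its indicator restricted to $\Omega\cap H$ lies in $\mathcal V_H$. The indicator is then orthogonal to $\mathcal W_H$. We now choose a basis of each summand.

\emph{Leaves.} All mask boxes are inactive, so $\Omega\cap H$ is a product set. If it is nonempty, take the tensor product of the Haar bases of its factors. The vectors with at most one nonconstant factor span $\mathcal V_H$, and the others form a basis of $\mathcal W_H$. By~\eqref{eq:jumps}, a box has at most $(2\ell)^d$ nonzero coefficients.

\emph{Internal nodes.} Removing the inactive mask boxes from $H$ leaves a product set $\prod_iY_i$. Divide each $Y_i$ into $O(m_H+1)$ consecutive \emph{classes}, at the endpoints of the active mask boxes and at the position of the cut. For each child $H'$, the set $\Omega\cap H'$ is a union of products of classes.

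Let $\mathcal E_0$ be the span of the functions $\one_Y(n_i)\one_{\Omega\cap H'}(n)$, over all axes $i$, classes $Y$ on axis $i$, and children $H'$. Its dimension is $O(m_H+1)$. For each nonconstant Haar vector $\phi$ of a class on axis $i$, let $\mathcal E_\phi$ be the span of the at most two functions $\phi(n_i)\one_{\Omega\cap H'}(n)$.

These spaces together span $\mathcal V_H^+$. They are mutually orthogonal: on each product of classes, the inner product of generators of two different spaces factors over the axes, and one factor is zero. Moreover, $\mathcal V_H$ is spanned by the functions $\one_Y(n_i)\one_{\Omega\cap H}\in\mathcal E_0$ and $\phi(n_i)\one_{\Omega\cap H}\in\mathcal E_\phi$. Hence $\mathcal W_H$ is the orthogonal sum of a subspace of $\mathcal E_0$ and a subspace of each $\mathcal E_\phi$. Choose an orthonormal basis of each of these subspaces.

By the same factorization, a box is orthogonal to $\mathcal E_\phi$ unless one of its endpoints on axis $i$ splits the support of $\phi$. This happens for at most $2d\ell$ vectors $\phi$. So a linear combination with $k_H$ boxes active in $H$ has $O(m_H+1+\ell k_H)$ nonzero coefficients in $\mathcal W_H$.

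\emph{Root space.} The same construction, with $\G$ in the role of the only child, gives a basis of $\mathcal V_\G$. The linear combination has $O(M+\ell k)$ nonzero coefficients in it.

Finally, use~\eqref{eq:tree} and $\sum_Hk_H=O(kM^{d/2-1})$. The total number of nonzero coefficients is
\[
O\big(M^{d/2}+\ell^dkM^{d/2-1}\big)=O\big(\ell^d(|\U|+k)^{d/2}\big).
\]
The tree has polynomially many nodes, and all the bases can be computed by Gram--Schmidt orthogonalization in a fixed order. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Single bins are light, so every bin of $P$ ends up covered. Call $n\in P$ a \emph{witness} if it is uncovered when its turn comes. No light box contains two witnesses, because it would have been selected at the first and would cover the second. Thus there are at most $w$ witnesses. Each adds at most $\ell^d$ boxes.

For the cost, first compute $|D\cap Q|$ for all dyadic boxes by adding the counts of their halves. A dyadic sub-box of a light box is light. The light boxes containing a witness can therefore be found by an upward search that doubles one side at a time and stops at boxes that are not light. No box is selected twice, so these searches cost $O(N)$ in total.

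When a box is selected, flag it and its dyadic sub-boxes by a downward search that stops at boxes already flagged. Each box is flagged at most once, so this also costs $O(N)$. A bin is covered exactly when it is flagged. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Uniform Control of the Noise}

The masks and the levels depend on the data, so we control the noise for all of them at once. For $\theta>0$, put
\[
\xi^\theta_n=(X_n-\mu_n)\one\{\mu_n\le\theta\}.
\]

\begin{lemma}\label{lem:noise}
There is a constant $C_0\ge1$, depending only on $d$, such that the following statements hold together with probability at least $1-C/N$.
\begin{enumerate}
\item[(a)] For every $n$, $N^{-3}\le Z_n\le6\ell$.
\item[(b)] For every $\theta>0$ and every mask $\U$ such that $X_n\le\theta/2$ on $\Omega(\U)$,
\[
|\{n\in\Omega(\U):\mu_n>\theta\}|\le C_0\ell(|\U|+1).
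\]
\item[(c)] For every $\theta>0$, every mask $\U$ and every $T\subseteq\Psi_\U$,
\[
\sum_{\psi\in T}\langle\xi^\theta,\psi\rangle^2\le C_0\theta^2\ell^2(|T|+|\U|+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:noise}, part (a) fails with probability at most $N(3N^{-3}+2e^{-3\ell})\le C/N$.

For (b), the inequality $e^{z/2}\ge1+z/2+z^2/8$ for $z\ge0$ gives $\Exp Z_n^2\le4$. The Paley--Zygmund inequality then gives $\Prob(Z_n>1/2)\ge1/16$. As $\theta$ varies and $\U$ ranges over the masks of size $M$, the set in (b) ranges over at most $(N+1)(2^dN)^M$ deterministic sets. The hypothesis of (b) forces $Z_n<1/2$ throughout this set. By independence, (b) fails with probability at most
\[
\sum_{M\ge0}(N+1)(2^dN)^M(15/16)^{C_0\ell(M+1)}.
\]
This is at most $1/N$ for large $C_0$.

For (c), it suffices to consider the at most $N$ values $\theta\in\{\mu_n\}$. Lowering $\theta$ to the nearest such value does not change $\xi^\theta$, and $\xi^\theta=0$ below all of them. Let $\bar Z_n=\min\{Z_n,6\ell\}$ and
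\[
\zeta_n=\mu_n(\bar Z_n-\Exp\bar Z_n)\one\{\mu_n\le\theta\}.
\]
By~\eqref{eq:noise}, $0\le1-\Exp\bar Z_n\le4e^{-3\ell}\le1/N$. Thus $\|\xi^\theta-\zeta\|\le\theta$ whenever (a) holds.

Since $\bar Z_n^2\le6\ell Z_n$, we have $\Exp\exp(\bar Z_n^2/(12\ell))\le2$. Hoeffding's inequality for independent centered sub-Gaussian variables~\cite[Sec.~2.6]{Vershynin} gives
\[
\Prob\big(\langle\zeta,v\rangle^2>C\theta^2\ell u\big)\le2e^{-u}
\]
for every fixed unit vector $v$ and every $u>0$. Fix $\U$ and $T$, with $|\U|=M$ and $|T|=s$. The unit sphere of the span of $T$ has a $1/2$-net of at most $5^s$ points. The norm of the projection of $\zeta$ on this span is at most twice its largest inner product with a net point. Hence
\[
\Prob\Big(\sum_{\psi\in T}\langle\zeta,\psi\rangle^2>4C\theta^2\ell u\Big)\le2\cdot5^se^{-u}.
\]
There are at most $N\cdot(2^dN)^M\cdot N^s$ triples $(\theta,\U,T)$ with these sizes. Take $u=C'\ell(s+M+1)$ with $C'$ large, and sum over $s,M\ge0$. The total failure probability is at most $1/N$. Together with $\|\xi^\theta-\zeta\|\le\theta$, this proves (c).
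\end{proof}

\subsection{Analysis of One Round}

From now on we work on the event of Lemma~\ref{lem:noise}, and the argument is deterministic. Take $\nu$ and $k$ from Definition~\ref{def:complexity}, and put $\Delta=L(\nu,\mu)$. Thus $k+\Delta\le\kappa$. Let
\[
B=\{n:|\nu_n/\mu_n-1|>1/2\}.
\]
Then $|B|\le4\Delta$, and $\mu_n/2\le\nu_n\le3\mu_n/2$ outside $B$.

Let $M_*$ be the smallest power of two that is at least $2(2\ell^2)^d\kappa$. Define
\begin{equation}\label{eq:A}
A=C_1\ell^{7d/2+4}M_*^{d/2},\quad q_*=q(M_*)=\frac{10\ell^{2d+1}A}{M_*}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $C_1$ be large enough in terms of $d$. Suppose that a round of Algorithm~\ref{alg:main} starts with
\begin{equation}\label{eq:invariant}
|\U|\le M_*,\quad Q\subseteq\Omega(\U),\quad X_n\le h\tau\ \text{ on }\Omega(\U).
\end{equation}
Then it ends with~\eqref{eq:invariant} holding for the updated $\U$, $Q$ and $\tau$. Moreover, the set $J$ of bins removed from $Q$ in this round contributes at most
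\begin{equation}\label{eq:roundloss}
23A+q_*M_*+2\sum_{n\in J\setminus B}(\nu_n/\mu_n-1)^2
\end{equation}
to $L(\wh\mu,\mu)$.
\end{lemma}

\begin{proof}
Let $\tau$, $\U$ and $\Omega=\Omega(\U)$ have their values at the start of the round. All norms are taken on $\Omega$. Put $\theta=2h\tau$ and
\[
\Gamma=\{n\in\Omega:\mu_n>\theta\text{ or }n\in B\},\qquad f=\nu\one_{\Omega\setminus\Gamma}.
\]

\emph{Step 1: Accuracy of thresholding.} By~\eqref{eq:invariant} and Lemma~\ref{lem:noise}(b),
\begin{equation}\label{eq:Gamma}
|\Gamma|\le C_0\ell(M_*+1)+4\Delta\le C\ell M_*.
\end{equation}
Single bins are boxes. So, on $\Omega$, the function $f$ is a real linear combination of $k+|\Gamma|$ box indicators. By Lemma~\ref{lem:basis2} or Lemma~\ref{lem:basisd}, its number $s$ of nonzero coefficients satisfies
\begin{equation}\label{eq:s}
s\le C\ell^{3d/2}M_*^{d/2}.
\end{equation}

Define $z$ by $X=f+z+\xi^\theta$ on $\Omega$. Outside $\Gamma$ we have $z_n=\mu_n-\nu_n$, with $\mu_n\le\theta$ and $n\notin B$. On $\Gamma$, either $\mu_n>\theta$ and $z_n=X_n$, or $\mu_n\le\theta$ and $z_n=\mu_n$. In both cases $0\le z_n\le\theta$. Therefore
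\begin{equation}\label{eq:z}
\|z\|^2\le\theta^2(\Delta+|\Gamma|).
\end{equation}

The thresholded vector $g$ minimizes the squared distance to $X$ plus $\lambda^2\tau^2$ times the number of nonzero coefficients. Let $\wh s$ be that number for $g$. Comparing $g$ with $f$ gives
\begin{equation}\label{eq:basic}
\|g-f\|^2+\lambda^2\tau^2\wh s\le2\langle z+\xi^\theta,g-f\rangle+\lambda^2\tau^2s.
\end{equation}
The vector $g-f$ lies in the span of a set $T$ of at most $s+\wh s$ basis vectors. Hence
\begin{multline*}
2\langle z+\xi^\theta,g-f\rangle\\
\le\tfrac12\|g-f\|^2+4\|z\|^2+4\sum_{\psi\in T}\langle\xi^\theta,\psi\rangle^2.
\end{multline*}
By~\eqref{eq:params}, $4C_0\theta^2\ell^2=\lambda^2\tau^2$. Lemma~\ref{lem:noise}(c) therefore bounds the last term by $\lambda^2\tau^2(s+\wh s+M_*+1)$. Substituting into~\eqref{eq:basic} cancels $\wh s$ and leaves
\[
\|g-f\|^2\le8\|z\|^2+2\lambda^2\tau^2(2s+M_*+1).
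\]
Now use \eqref{eq:Gamma}--\eqref{eq:z} and $\lambda^2=O(\ell^{2d+4})$. For large enough $C_1$,
\begin{equation}\label{eq:error}
\|g-f\|^2\le A\tau^2,\qquad|\Gamma|\le A.
\end{equation}
This step did not use the tolerance $q$, so the choice of $C_1$ depends only on $d$.

Define the set of unreliable bins
\[
F=\Gamma\cup\{n\in\Omega:|g_n-f_n|>\tau/2\}.
\]
By~\eqref{eq:error}, $|F|\le5A$.

\emph{Step 2: Size of the next mask.} In this step, $Q$ denotes the set passed to \textsc{Cover}. Thus $Q\subseteq\Omega$ and $g_n<\tau$ on $Q$. Split the $k$ boxes of $\nu$ into dyadic boxes and merge equal ones. This gives
\[
\nu=\sum_Da_D\one_D,\qquad a_D\ge0,
\]
where the sum is over at most $(2\ell)^dk$ distinct dyadic boxes. Call $D$ \emph{strong} if $a_D>2\tau$.

The strong boxes cover $P\setminus B$. Indeed, for $n\in P\setminus B$, Lemma~\ref{lem:noise}(a) gives
\[
\nu_n\ge\frac{\mu_n}{2}\ge\frac{X_n}{12\ell}>\frac{h\tau}{24\ell}=2\tau\ell^d,
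\]
and at most $\ell^d$ dyadic boxes contain $n$.

A strong box $D$ meets $Q$ only in unreliable bins. Indeed, if $n\in D\cap Q$ and $n\notin\Gamma$, then $f_n=\nu_n\ge a_D>2\tau$ while $g_n<\tau$, so $n\in F$. It follows that
\begin{equation}\label{eq:strong}
\sum_{D\text{ strong}}|D\cap Q|\le\ell^d|F|\le5\ell^dA.
\end{equation}

Bisect each strong box repeatedly into dyadic halves, until every piece contains at most $q_*$ bins of $Q$. There are fewer than $\ell$ generations of bisections. The boxes bisected in one generation are disjoint, and each contains more than $q_*$ bins of $Q$. So $D$ ends in at most $1+\ell|D\cap Q|/q_*$ pieces.

These pieces and the single bins of $B$ cover $P$, and they are light for the tolerance $q_*$. By~\eqref{eq:strong}, their number is at most
\[
w=4\Delta+(2\ell)^dk+5\ell^{d+1}A/q_*.
\]
By Lemma~\ref{lem:cover} and~\eqref{eq:A}, $\textsc{Cover}(P,Q,q_*)$ returns at most
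\[
\ell^dw\le(2\ell^2)^d\kappa+\frac{5\ell^{2d+1}A}{q_*}\le\frac{M_*}{2}+\frac{M_*}{2}
\]
boxes. The search in line~\ref{line:cover} therefore stops at some $m\le M_*$. The new mask has at most $M_*$ boxes, and each contains at most $q(m)\le q_*$ bins of $Q$.

The new mask covers $P$, so its visible bins have $X_n\le h\tau/2$. The bins of $Q$ that it hides are removed. Hence~\eqref{eq:invariant} holds at the end of the round.

\emph{Step 3: Loss.} At most $q_*M_*$ bins are abandoned, and at most $5A$ accepted bins lie in $F$. Each of these contributes at most one to the loss.

Let $n\notin F$ be accepted. Then $n\notin B$ and $\nu_n=f_n\ge g_n-\tau/2\ge\tau/2$. Thus $\mu_n\ge\tau/3$, and
\[
\Big(\frac{g_n}{\mu_n}-1\Big)^2\le\frac{18(g_n-f_n)^2}{\tau^2}+2\Big(\frac{\nu_n}{\mu_n}-1\Big)^2.
\]
Summing and using~\eqref{eq:error} proves~\eqref{eq:roundloss}.
\end{proof}

\subsection{Summing over the Rounds}

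Condition~\eqref{eq:invariant} holds initially, since $\U=\emptyset$ and $\tau=\max_nX_n$. By Lemma~\ref{lem:round}, it holds in every round. By~\eqref{eq:rounds} and Lemma~\ref{lem:noise}(a), there are $O(\log(RN))$ rounds.

Each bin is removed from $Q$ exactly once. The last terms of~\eqref{eq:roundloss} therefore add up to at most $2\Delta\le2\kappa$. By~\eqref{eq:A} and $M_*=O(\ell^{2d}\kappa)$, the other terms satisfy
\[
23A+q_*M_*=O(\ell^{2d+1}A)=O\big(\ell^{\,d^2+11d/2+5}\kappa^{d/2}\big).
\]
This proves~\eqref{eq:main} on the event of Lemma~\ref{lem:noise}. Since $L\le N$ always, the complementary event adds $O(1)$ to the expectation. Taking $d=2$ and $\kappa=K+1$ gives~\eqref{eq:main2}. The operation counts were shown in Section~\ref{sec:complexity}. \hfill$\square$

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}

We use Assouad's method~\cite[Ch.~2]{Tsybakov}. Let $m$ be the largest power of two not exceeding $1/\gamma^2$. Since $Km\le N$, the grid contains $K$ disjoint dyadic boxes of $m$ bins each. Place a signal of SNR $\gamma$ on each of them independently with probability $1/2$.

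Fix the states of all boxes but one. The Kullback--Leibler divergence of the law with that signal present from the law with it absent is
\[
m\big(\gamma-\ln(1+\gamma)\big)\le m\gamma^2/2\le1/2.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator thus misclassifies each bin of these boxes with probability at least $1/4$. The average of $\Exp|\wh S\triangle S|$ over the configurations is at least $Km/4\ge K/(8\gamma^2)$. This proves (a).

For (b), take $\gamma=1$, so that $m=1$, and let $\wh S=\{n:\wh\mu_n>3/2\}$. On average, at least $K/4$ bins are misclassified. Each has relative error at least $1/4$, so the average loss is at least $K/64$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:partition}}

The means of two adjacent bins have ratio $1+\gamma$ or $(1+2\gamma)/(1+\gamma)$, and both ratios are at least $3/2$. A common estimate for the two bins therefore has relative error at least $1/5$ in one of them. A box of $m\ge2$ bins contains $\lfloor m/2\rfloor\ge m/3$ disjoint adjacent pairs, so it contributes at least $m/75$ to the loss.

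A single-bin box $\{n\}$ contributes at least $1/25$ if $|aZ_n-1|\ge1/5$. Hence, for every partition,
\[
L(\wh\mu,\mu)\ge\tfrac1{75}\,\big|\{n:|aZ_n-1|\ge1/5\}\big|.
\]
Finally, $\Prob(|aZ_n-1|<1/5)\le(0.4/a)e^{-0.8/a}<1/2$ for every $a>0$. Taking expectations proves the claim. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{RR}
A.~Rasteh and S.~Rangan, ``Computationally efficient signal detection with unknown bandwidths,'' \emph{IEEE Open J. Commun. Soc.}, vol.~7, pp.~997--1018, 2026; arXiv:2504.09342.

\bibitem{KRRC}
Y.~Kim, A.~Rasteh, S.~Rangan, and J.~Choi, ``Efficient upper mid-band spectrum sensing with multiple signals,'' arXiv:2607.02982, 2026.

\bibitem{Verdu}
S.~Verd\'u, \emph{Multiuser Detection}. Cambridge Univ. Press, 1998.

\bibitem{ADH}
E.~Arias-Castro, D.~L. Donoho, and X.~Huo, ``Near-optimal detection of geometric objects by fast multiscale methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.

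\bibitem{Walther}
G.~Walther, ``Optimal and fast detection of spatial clusters with scan statistics,'' \emph{Ann. Statist.}, vol.~38, no.~2, 2010.

\bibitem{BKM}
S.~Bonnerjee, S.~Karmakar, and G.~Michailidis, ``Fast localization of anomalous patches in spatial data under dependence,'' arXiv:2603.27546, 2026.

\bibitem{RISE}
C.-H. Tung, Z.~Qi, and T.~Chen, ``RISE: Real-time image processing for spectral energy detection and localization,'' arXiv:2603.20481, 2026.

\bibitem{Heublein}
L.~Heublein, C.~Wielenberg, C.~Mutschler, and F.~Ott, ``Permutation-invariant time-frequency segmentation and parameter estimation of multiple overlapping interference signals,'' arXiv:2610.02908, 2026.

\bibitem{Donoho}
D.~L. Donoho, ``CART and best-ortho-basis: A connection,'' \emph{Ann. Statist.}, vol.~25, no.~5, 1997.

\bibitem{CG}
S.~Chatterjee and S.~Goswami, ``Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees,'' \emph{Ann. Statist.}, vol.~49, no.~5, 2021.

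\bibitem{DLS}
I.~Diakonikolas, J.~Li, and L.~Schmidt, ``Fast and sample near-optimal algorithms for learning multidimensional histograms,'' in \emph{Proc. COLT}, 2018.

\bibitem{DJ}
D.~L. Donoho and I.~M. Johnstone, ``Ideal spatial adaptation by wavelet shrinkage,'' \emph{Biometrika}, vol.~81, no.~3, 1994.

\bibitem{NvS}
M.~H. Neumann and R.~von Sachs, ``Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra,'' \emph{Ann. Statist.}, vol.~25, no.~1, 1997.

\bibitem{FN}
P.~Fryzlewicz and G.~P. Nason, ``Haar--Fisz estimation of evolutionary wavelet spectra,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~68, no.~4, 2006.

\bibitem{BC}
Y.~Baraud and J.~Chen, ``Robust estimation of a regression function in exponential families,'' arXiv:2011.01657, 2020.

\bibitem{GS}
M.~Girardi and W.~Sweldens, ``A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces,'' \emph{J. Fourier Anal. Appl.}, vol.~3, no.~4, 1997.

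\bibitem{LiLi}
S.~Li and W.~Li, ``Shape-adaptive discrete wavelet transforms for arbitrarily shaped visual object coding,'' \emph{IEEE Trans. Circuits Syst. Video Technol.}, vol.~10, no.~5, 2000.

\bibitem{OY}
M.~H. Overmars and C.-K. Yap, ``New upper bounds in Klee's measure problem,'' \emph{SIAM J. Comput.}, vol.~20, no.~6, 1991.

\bibitem{Chan}
T.~M. Chan, ``Klee's measure problem made easy,'' in \emph{Proc. IEEE FOCS}, 2013.

\bibitem{BYE}
R.~Bar-Yehuda and S.~Even, ``A linear-time approximation algorithm for the weighted vertex cover problem,'' \emph{J. Algorithms}, vol.~2, no.~2, 1981.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Occam's razor,'' \emph{Inf. Process. Lett.}, vol.~24, no.~6, 1987.

\bibitem{BM}
L.~Birg\'e and P.~Massart, ``Gaussian model selection,'' \emph{J. Eur. Math. Soc.}, vol.~3, no.~3, 2001.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.

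\bibitem{Tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
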